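\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,bm}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\myparatight}[1]{\smallskip\noindent{\bf {#1}:}~}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{FLTrust Revisited: A Short Proof of Its Security Bound via a Single Net}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FLTrust is a federated learning method in which the server uses a small clean dataset to weight and rescale the clients' updates. Its main theorem bounds the distance between the learnt model and the optimal model for any number of malicious clients. The known proof compares FLTrust with exact gradient descent, and it controls the server's gradient with a family of nets whose key probability estimate is taken from earlier work.

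In this work, we give a shorter, self-contained proof with smaller constants. It uses the length of the aggregated update, one net, and one union bound. The theorem as printed is false without a qualification, because its last step sums a geometric series whose ratio exceeds one. At the learning rate of the original proof, we prove the printed inequality unchanged whenever the initial model is not already within statistical accuracy of the optimum, and we prove the correctly summed inequality for every initial model. Counterexamples show that such restrictions are necessary. We also obtain a convergence guarantee when one client is benign.
\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a \emph{global model} from updates that clients compute on their private data. Malicious clients may send arbitrary updates. Cao, Fang, Liu, and Gong~\cite{fltrust} proposed \emph{FLTrust}, which limits their influence with the help of a clean \emph{root dataset} held by the server. Let $e_t=\|\w^t-\w^*\|$ be the distance between the global model after $t$ iterations and the optimal model. Their main theorem asserts that, for any number of malicious clients and with probability at least $1-\delta$,
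\begin{align}
e_t&\le(1-\rho)^te_0+12\alpha\Delta_1/\rho,\label{printed}\\
1-\rho&=\sqrt{1-\mu^2/(4L^2)}+24\alpha\Delta_2+2\alpha L.\label{rho}
\end{align}
Here $\alpha$ is the learning rate, $\mu$ and $L$ are the strong convexity and smoothness constants, and $\Delta_1,\Delta_2$ are sampling errors of the root dataset. Their proof takes $\alpha=\mu/(2L^2)$.

\myparatight{Our work} We simplify both halves of that proof. First, the aggregated update is no longer than the server's gradient. This fact and the triangle inequality give a better recursion than the comparison with gradient descent does. Second, we control the server's gradient with a single net whose spacing is proportional to the distance from $\w^*$. Each net point fails with probability at most a fixed multiple of that distance, and one integral bounds the sum of the distances.

\myparatight{The printed statement needs a correction} At $\alpha=\mu/(2L^2)$, one always has $\rho<0$. The original argument reaches
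\begin{align}
e_t\le(1-\rho)e_{t-1}+12\alpha\Delta_1\label{oldstep}
\end{align}
and then bounds $\sum_{j<t}(1-\rho)^j$ by the negative number $1/\rho$. In fact, (\ref{printed}) fails when $e_0=0$. We prove a recursion that is stronger than (\ref{oldstep}). The gain is enough to recover (\ref{printed}) itself for all $t\ge1$ once $e_0\ge40\Delta_1/\mu$.

We make three contributions:
\begin{itemize}
\item We give a short proof of the FLTrust bound that quotes no concentration or covering result (Theorem~\ref{main}).
\item We show by explicit attacks that the unqualified statement cannot be proved (Section~\ref{sec:attacks}).
\item As a by-product, we show that one benign client suffices for linear convergence to a neighborhood of $\w^*$ (Theorem~\ref{conv}).
\end{itemize}

\section{Background and Related Work}

\subsection{Background on FLTrust}

Models lie in a set $\Theta\subset\mathbb{R}^d$. An example $X\sim\mathcal{X}$ has loss $f(X,\w)$, and $f(D,\w)$ is the average loss over a dataset $D$. The optimal model $\w^*\in\Theta$ minimizes $F(\w)=\E f(X,\w)$. The $n$ clients hold datasets $D_1,\dots,D_n$, and the server holds a root dataset $D_0$ of size $N$.

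The theorem concerns one local iteration with local learning rate one ($R_l=\beta=1$ in~\cite{fltrust}), so we may work with gradients. In iteration $t$, the server computes $\g_0=\nabla f(D_0,\w^{t-1})$ and receives a vector $\g_i$ from each participating client. Let $c_i$ be the cosine of the angle between $\g_i$ and $\g_0$, and let $\mathcal{S}$ be the set of clients with $c_i>0$. FLTrust sets
\begin{align}
\w^t=\w^{t-1}-\alpha\g,\quad
\g=\sum_{i\in\mathcal{S}}\frac{c_i}{\sum_{j\in\mathcal{S}}c_j}\,\frac{\|\g_0\|}{\|\g_i\|}\,\g_i.\label{rule}
\end{align}
We take $c_i=0$ if $\g_i$ or $\g_0$ vanishes, and $\g=\bm0$ if $\mathcal{S}$ is empty.

\subsection{Existing Security Analyses}

\myparatight{Byzantine gradient descent~\cite{csx}} Chen, Su, and Xu analyzed robust aggregation as perturbed gradient descent, with a gradient error that is uniformly bounded by an affine function of $\|\w-\w^*\|$. The proof in~\cite{fltrust} follows their method, and these two papers are the closest to ours. Our Lemma~\ref{uniform} is a bound of their type with a new proof. The plan of combining pointwise concentration, a net, and Lipschitz continuity is also the one they use.

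\myparatight{Later analyses} AFLGuard~\cite{aflguard} uses the same sampling errors for another aggregation rule, and SecureDL~\cite{securedl} adapts the FLTrust argument to decentralized learning. Sharma et al.~\cite{lean} formally verify guarantees for five other rules. We know of no earlier simplification or correction of the FLTrust proof.

\myparatight{Localized uniform convergence} Errors that scale with the distance from the optimum are usually handled by \emph{peeling}, i.e., by treating each range of distances separately~\cite{geer}. Xu and Zeevi~\cite{xz} obtain such bounds for gradients. However, they assume sub-exponential increments between all pairs of models, whereas here only increments from $\w^*$ are controlled.

\myparatight{Standard tools} Our Lemma~\ref{tail} is a variant of the usual Chernoff bound for random vectors~\cite{vershynin,wainwright}. Our Lemma~\ref{net} uses the selection of disjoint balls familiar from Vitali and Whitney coverings~\cite{stein}. Union bounds with unequal weights are classical as well.

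\section{Problem Setup}

\myparatight{Attack model} Any subset of the clients, possibly all of them, may be malicious. The attacker knows every dataset, including $D_0$, and chooses its vectors adaptively.

\myparatight{Conventions} As in the proof in~\cite{fltrust}, the server's gradient uses all of $D_0$, $\nabla F(\w)=\E\nabla f(X,\w)$, $\nabla F(\w^*)=\bm0$, and $\|\w-\w^*\|\le r\sqrt d$ on $\Theta$. The assumptions say nothing outside $\Theta$. Therefore, like the original bound, our bounds apply for as long as the iterates remain in $\Theta$.

\section{Our Analysis}

\subsection{Overview}

The vector $\g$ in (\ref{rule}) is zero or a convex combination of vectors of length $\|\g_0\|$. Hence
\begin{align}
\|\g\|\le\|\g_0\|\quad\text{and}\quad e_t\le e_{t-1}+\alpha\|\g_0\|.\label{length}
\end{align}
The first inequality already occurs inside the proof of Lemma~1 of~\cite{fltrust}. We observe that nothing else about the update is needed. It remains to bound $\|\g_0\|$. Since the iterates depend on $D_0$, we do so at all points of $\Theta$ simultaneously.

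\subsection{Formal Security Analysis}

We first state the assumptions of~\cite{fltrust}, in the form in which its proof applies them. Fix $\delta\in(0,1)$.

\begin{assumption}\label{a1}
On $\Theta$, the function $F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz, where $0<\mu\le L$. With probability at least $1-\delta/3$, the map $\nabla f(D_0,\cdot)$ is $L_1$-Lipschitz on $\Theta$.
\end{assumption}

We call a random vector $\bm{Y}$ \emph{$(\sigma,\gamma)$-sub-exponential}, for $\sigma,\gamma>0$, if $\E e^{\xi\langle\bm{Y},\vv\rangle}\le e^{\sigma^2\xi^2/2}$ whenever $\|\vv\|=1$ and $|\xi|\le1/\gamma$.

\begin{assumption}\label{a2}
The vector $\nabla f(X,\w^*)$ is $(\sigma_1,\gamma_1)$-sub-exponential. Let $h(X,\w)=\nabla f(X,\w)-\nabla f(X,\w^*)$. For each $\w\in\Theta\setminus\{\w^*\}$, the vector $(h(X,\w)-\E h(X,\w))/\|\w-\w^*\|$ is $(\sigma_2,\gamma_2)$-sub-exponential.
\end{assumption}

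\begin{assumption}\label{a3}
All datasets consist of independent samples from $\mathcal{X}$.
\end{assumption}

With $L_2=\max\{L,L_1\}$, the sampling errors of~\cite{fltrust} are
\begin{gather*}
\Delta_1=\sigma_1\sqrt{\frac{2(d\log6+\log(3/\delta))}{N}},\qquad
\Delta_2=\sigma_2\sqrt{\frac{2K}{N}},\\
K=d\log\frac{18L_2}{\sigma_2}+\frac d2\log\frac Nd+\log\frac{6\sigma_2^2r\sqrt N}{\gamma_2\sigma_1\delta}.
\end{gather*}
The original proof works in the range
\begin{align}
\Delta_1\le\sigma_1^2/\gamma_1,\qquad
\sigma_2\sqrt{d/N}\le\Delta_2\le\sigma_2^2/\gamma_2.\label{range}
\end{align}
Specifically, the two upper bounds are hypotheses of its Lemma~4, and the lower bound is invoked in the proof of that lemma. We work in the same range.

\begin{thm}\label{main}
Under Assumptions~\ref{a1}--\ref{a3} and (\ref{range}), the following holds with probability at least $1-\delta$. For any number of malicious clients, every attack, every $\alpha>0$, and all $t\ge1$,
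\begin{align}
e_t\le(1+\alpha L+6\alpha\Delta_2)\,e_{t-1}+4\alpha\Delta_1.\label{step}
\end{align}
In particular, for $\alpha=\mu/(2L^2)$ and $\rho$ as in (\ref{rho}), we have (\ref{oldstep}) and
\begin{align}
e_t\le(1-\rho)^te_0+12\alpha\Delta_1\frac{1-(1-\rho)^t}{\rho}.\label{summed}
\end{align}
If moreover $e_0\ge40\Delta_1/\mu$, then (\ref{printed}) holds as printed for all $t\ge1$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The theorem in~\cite{fltrust} also bounds the limit of $e_t$ when $|1-\rho|<1$. This case never occurs at $\alpha=\mu/(2L^2)$. The next section shows that the claim is false if smaller learning rates are allowed.

\section{Adaptive Attacks}\label{sec:attacks}

We show that the qualifications in Theorem~\ref{main} are not artifacts of our proof, which does not depend on this section.

\subsection{Attacking the Printed Bound When $\rho<0$}

Inequality (\ref{printed}) plainly fails at $t=0$. Next, let every client send $-\g_0$. Then $e_1=e_0$, and (\ref{printed}) at $t=1$ is equivalent to $e_0\ge12\alpha\Delta_1/\rho^2$. Since $|\rho|\le2\alpha L+24\alpha\Delta_2$, at $\alpha=\mu/(2L^2)$ this forces
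\[
e_0\ge\frac{6\Delta_1}{\mu(1+12\Delta_2/L)^2}.
\]
Thus our threshold $40\Delta_1/\mu$ is optimal up to an absolute constant whenever $\Delta_2\le L$.

\subsection{Attacking the Printed Bound When $\rho>0$}

Let $\Theta$ be the disc of radius $2$ about the origin of $\mathbb{R}^2$, let $f(X,\w)=\|\w\|^2/2$, and let $\|\w^0\|=1$. The assumptions hold with $\mu=L=L_1=\sigma_i=\gamma_i=1$. As $N\to\infty$, we have $\Delta_1,\Delta_2\to0$, and (\ref{range}) eventually holds.

\begin{prop}\label{orbit}
In this example, for any $\alpha\in(0,2)$ and any number $k\ge0$ of benign clients, sufficiently many malicious clients can keep $e_t=1$ for all $t$ and all $N$.
\end{prop}
\begin{proof}
At a model $\w$, the server and the benign clients all compute the gradient $\w$. Let $m$ malicious clients send $Q_c\w$, where $Q_c$ is the rotation by $\arccos c$ and $0<c\le1$. Then
\[
\g=(k\w+mcQ_c\w)/(k+mc).
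\]
The ratio $\|\w-\alpha\g\|/\|\w\|$ is continuous in $c$ and independent of $\w$. At $c=1$, it equals $|1-\alpha|<1$. At $c=\alpha/4$, it tends to $\sqrt{1+\alpha^2/2}>1$ as $m\to\infty$. For large $m$, some $c$ therefore makes it equal to one.
\end{proof}

For instance, $\alpha=0.01$ gives $\rho\to0.98-\sqrt3/2>0$. The right-hand side of (\ref{printed}) is then below one for large $N$ and $t$, while $e_t=1$. This refutes both (\ref{printed}) and its limiting form.

\section{Evaluation}

Table~\ref{compare} compares the two proofs. Ours removes the aggregation-error lemma and the gradient descent lemma of~\cite{fltrust}. In particular, it never uses convexity, and $\mu$ enters only as a number in $(0,L]$. It also removes the nested balls and the separate treatment of the innermost one. Finally, it carries out the probability estimate over the net, for which~\cite{fltrust} refers to~\cite{csx}.

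\begin{table}[t]
\centering
\caption{The original proof and our proof.}\label{compare}
\begin{tabular}{|l|c|c|}\hline
 & Cao et al.~\cite{fltrust} & This work\\\hline
Gradient descent comparison & used & not used\\\hline
Strong convexity & used & not used\\\hline
Nets in $\Theta$ & one per radius & one\\\hline
Net on the unit sphere & used & not used\\\hline
Quoted estimates & \cite{csx,vershynin,wainwright} & none\\\hline
Learning rate in the recursion & $\mu/(2L^2)$ & any\\\hline
Coefficients of $\alpha\Delta_2$, $\alpha\Delta_1$ & $24$, $12$ & $6$, $4$\\\hline
\end{tabular}
\end{table}

\section{Discussion and Limitations}

\myparatight{Growth vs.\ convergence} Since $1-\rho>1$, Theorem~\ref{main} only limits how fast an attacker can move the model away from $\w^*$. The same is true of the original bound. By Proposition~\ref{orbit}, a convergence guarantee at a fixed learning rate must depend on the number of clients. Our uniform bound gives such a guarantee.

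\begin{thm}\label{conv}
Under the hypotheses of Theorem~\ref{main}, suppose that client~$1$ sends $\nabla f(D_1,\w^{t-1})$ in every iteration $t$, that $|D_1|\ge N$, and that Assumption~\ref{a1} also holds with $D_1$ in place of $D_0$. If $100\sqrt n\,\Delta_2\le\mu$ and $0<\alpha\le1/(4L\sqrt n)$, then with probability at least $1-2\delta$, whatever the other clients send, for all $t$,
\[
e_t\le\max\left\{\sqrt{\frac{2L}{\mu}}\Big(1-\frac{\alpha\mu}{2\sqrt n}\Big)^{t/2}e_0,\ \frac{130\sqrt n\,\Delta_1}{\mu}\right\}.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

The proof is the classical descent argument under an angle condition~\cite{nw}. Molodtsov et al.~\cite{bant} proved convergence with one benign client for different trust scores.

\myparatight{The lower bound on $\Delta_2$} This part of (\ref{range}) is not listed as a hypothesis in~\cite{fltrust}, but it cannot be dropped. Take $d=N=1$, $\Theta=[-6,6]$, and $f(X,w)=Xw^2/2$, where $X=1\pm10$ with equal probabilities. Then $\mu=L=1$, $L_1=11$, and $\sigma_2=10$, while $\sigma_1,\gamma_1,\gamma_2$ are arbitrary. Choose them so that $\Delta_1\le\min\{0.01,\sigma_1^2/\gamma_1\}$ and $K=0$. If $w^0=1$, $\alpha=1/2$, and all clients send $\g_0$, then $e_1\ge4.5$. However, the right-hand sides of (\ref{printed}) and (\ref{summed}) at $t=1$ are below~$2$.

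\section{Conclusion and Future Work}

We proved the FLTrust bound, with its necessary correction, from the length of the aggregated update and a union bound over a single net. Two questions remain: 1) whether the dependence on $n$ in Theorem~\ref{conv} is optimal, and 2) what can be guaranteed when the root dataset comes from a different distribution.

\appendix

\subsection{Proof of Theorem~\ref{main}}\label{app:main}

Throughout the appendix, we translate coordinates so that $\w^*=\bm0$. We prove a tail bound, construct the net, and combine the two.

\begin{lem}\label{tail}
Let $\bm{Y}$ be the average of $N$ independent $(\sigma,\gamma)$-sub-exponential vectors in $\mathbb{R}^d$. For $0<\Delta\le\sigma^2/\gamma$ and $s\ge0$,
\[
\Pr\{\|\bm{Y}\|>2\Delta+2s\}\le4^d\exp\Big(-\frac{N\Delta^2}{2\sigma^2}-\frac{N\Delta s}{\sigma^2}\Big).
\]
\end{lem}
\begin{proof}
Let $\lambda=N\Delta/\sigma^2$, and let $\vv$ be uniform in the unit ball and independent of $\bm{Y}$. For $\bm{y}\ne\bm0$, the ball of radius $1/4$ about $3\bm{y}/(4\|\bm{y}\|)$ lies in the unit ball, and $\langle\bm{y},\vv\rangle\ge\|\bm{y}\|/2$ on it. Therefore,
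\[
4^{-d}\,\E e^{\lambda\|\bm{Y}\|/2}\le\E e^{\lambda\langle\bm{Y},\vv\rangle}
\stackrel{(a)}{\le}e^{\sigma^2\lambda^2/(2N)}=e^{\lambda\Delta/2},
\]
where $(a)$ holds for each fixed $\vv$ by independence and $\lambda/N\le1/\gamma$. By Markov's inequality, the probability in question is at most $4^de^{\lambda\Delta/2-\lambda(\Delta+s)}$, as claimed.
\end{proof}

\begin{lem}\label{net}
For every $\varepsilon>0$, there is a countable set $U\subset\Theta$ with
\[
\sum_{\uu\in U}\|\uu\|\le d\,(4/\varepsilon)^d\,r\sqrt d
\]
such that each $\w\in\Theta$ has a $\uu\in U$ with $\|\w-\uu\|\le\varepsilon\|\w\|$ and $\|\uu\|\le2\|\w\|$.
\end{lem}
\begin{proof}
If $\varepsilon\ge1$, take $U=\{\bm0\}$. Otherwise, for $\uu\in\Theta\setminus\{\bm0\}$, let $B_{\uu}$ be the open ball of radius $\varepsilon\|\uu\|/3$ about $\uu$. Choose a maximal disjoint family of these balls, which is necessarily countable. Let $U$ consist of their centers and $\bm0$.

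For $\w=\bm0$, take $\uu=\bm0$. For $\w\ne\bm0$, the ball $B_{\w}$ meets a chosen ball $B_{\uu}$, so
\[
3\|\w-\uu\|\le\varepsilon(\|\w\|+\|\uu\|)\le2\varepsilon\|\w\|+\|\w-\uu\|.
\]
This gives $\|\w-\uu\|\le\varepsilon\|\w\|$, and hence $\|\uu\|\le2\|\w\|$.

Let $\omega$ be the volume of the unit ball. On $B_{\uu}$ we have $\|\bm{x}\|\le\frac43\|\uu\|$. Integrating $\|\bm{x}\|^{1-d}$ over the disjoint balls therefore gives
\begin{align*}
\sum_{\uu\in U}\omega\Big(\frac\varepsilon4\Big)^d\,\frac43\|\uu\|
&\le\int_{\|\bm{x}\|\le\frac43r\sqrt d}\|\bm{x}\|^{1-d}\,\mathrm{d}\bm{x}\\
&=d\,\omega\cdot\frac43r\sqrt d.\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{uniform}
Let $Z(\w)=\nabla f(D_0,\w)-\nabla F(\w)$. Under the hypotheses of Theorem~\ref{main}, with probability at least $1-\delta$,
\[
\|Z(\w)\|\le6\Delta_2\|\w\|+4\Delta_1\quad\text{for all }\w\in\Theta.
\]
\end{lem}
\begin{proof}
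Take $U$ from Lemma~\ref{net} with $\varepsilon=\sigma_2\sqrt{d/N}/L_2$. By (\ref{range}) and the definition of $K$,
\begin{align}
L_2\varepsilon\le\Delta_2,\qquad
e^{-K}=\Big(\frac{\varepsilon}{18}\Big)^d\frac{\gamma_2\sigma_1\delta}{6\sigma_2^2r\sqrt N}.\label{eps}
\end{align}
Consider the following three events:
\begin{itemize}
\item[(i)] $Z$ is $2L_2$-Lipschitz on $\Theta$;
\item[(ii)] $\|Z(\bm0)\|\le2\Delta_1$;
\item[(iii)] $\|Z(\uu)-Z(\bm0)\|\le2\Delta_2\|\uu\|+2\Delta_1$ for all $\uu\in U$.
\end{itemize}
If all three hold, then for any $\w\in\Theta$ and its net point $\uu$,
\begin{align*}
\|Z(\w)\|&\le\|Z(\uu)\|+2L_2\varepsilon\|\w\|\\
&\le4\Delta_1+2\Delta_2\|\uu\|+2\Delta_2\|\w\|\\
&\le4\Delta_1+6\Delta_2\|\w\|.
\end{align*}

Event (i) fails with probability at most $\delta/3$ by Assumption~\ref{a1}. Event (ii) fails with probability at most $(4/6)^d\delta/3$ by Lemma~\ref{tail} with $\Delta=\Delta_1$ and $s=0$. The inequality in (iii) is trivial at $\uu=\bm0$. For $\uu\ne\bm0$, apply Lemma~\ref{tail} to $(Z(\uu)-Z(\bm0))/\|\uu\|$ with $\Delta=\Delta_2$ and $s=\Delta_1/\|\uu\|$. Then
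\begin{align*}
\Pr\{\text{(iii) fails}\}
&\le4^de^{-K}\sum_{\uu\in U\setminus\{\bm0\}}\exp\Big(-\frac{N\Delta_1\Delta_2}{\sigma_2^2\|\uu\|}\Big)\\
&\stackrel{(a)}{\le}4^de^{-K}\frac{\sigma_2^2}{N\Delta_1\Delta_2}\sum_{\uu\in U}\|\uu\|\\
&\stackrel{(b)}{\le}\frac\delta6\Big(\frac{16}{18}\Big)^d\cdot\frac{\sigma_1\sqrt{d/N}}{\Delta_1}\cdot\frac{d\gamma_2}{N\Delta_2}
\stackrel{(c)}{\le}\frac\delta6,
\end{align*}
where $(a)$ uses $e^{-x}\le1/x$; $(b)$ uses Lemma~\ref{net} and (\ref{eps}); and $(c)$ uses $\Delta_1\ge\sigma_1\sqrt{d/N}$, which holds by definition, and $\gamma_2\le\sigma_2^2/\Delta_2\le N\Delta_2/d$, which holds by (\ref{range}). The three failure probabilities sum to less than $\delta$.
\end{proof}

\myparatight{Proof of Theorem~\ref{main}} We work on the event of Lemma~\ref{uniform}, which depends only on $D_0$. Since $\|\nabla F(\w)\|\le L\|\w\|$, in iteration $t$ we have
\[
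\|\g_0\|\le(L+6\Delta_2)e_{t-1}+4\Delta_1.
\]
Substituting this into (\ref{length}) proves (\ref{step}).

Now let $\alpha=\mu/(2L^2)$, $p=1+\alpha L+6\alpha\Delta_2$, and $q=1-\rho$. Since $\alpha L=\mu/(2L)\le1/2$, the square root in (\ref{rho}) is at least $1-(\alpha L)^2\ge1-\alpha L/2$. Hence
\begin{align}
q\ge p+\alpha L/2\ge1+3\alpha L/2.\label{gap}
\end{align}
Thus $\rho<0$, and (\ref{step}) implies (\ref{oldstep}). Iterating (\ref{oldstep}) gives (\ref{summed}).

Finally, let $e_0\ge40\Delta_1/\mu$, so that $(q-p)e_0\ge10\Delta_1/L$ by (\ref{gap}). If $e_{t-1}\le q^{t-1}e_0$, which is true for $t=1$, then
\begin{align*}
e_t&\le q^te_0-(q-p)q^{t-1}e_0+4\alpha\Delta_1\\
&\stackrel{(a)}{\le}q^te_0-8\Delta_1/L
\stackrel{(b)}{\le}q^te_0+12\alpha\Delta_1/\rho,
\end{align*}
where $(a)$ uses $q\ge1$ and $4\alpha\le2/L$, and $(b)$ uses $-\rho\ge3\alpha L/2$. In particular $e_t\le q^te_0$, so (\ref{printed}) follows for all $t\ge1$ by induction. \hfill$\square$

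\subsection{Proof of Theorem~\ref{conv}}\label{app:conv}

The bound in Lemma~\ref{tail} decreases with the sample size, so the proof of Lemma~\ref{uniform} applies to $D_1$ with the same $\Delta_1,\Delta_2$. With probability at least $1-2\delta$, its conclusion holds for both $D_0$ and $D_1$. We work on this event.

Let $\Phi=F-F(\bm0)$ and $G=\|\nabla F(\w)\|$. For $\w,\w'\in\Theta$, we have
\begin{gather}
\mu\|\w\|^2/2\le\Phi(\w)\le G^2/(2\mu),\label{pl}\\
\Phi(\w')\le\Phi(\w)+\langle\nabla F(\w),\w'-\w\rangle+L\|\w'-\w\|^2.\label{descent}
\end{gather}
Here (\ref{pl}) follows from strong convexity at $\bm0$ and at $\w$. Inequality (\ref{descent}) follows from $F(\w')-F(\w)\le\langle\nabla F(\w'),\w'-\w\rangle$ and the Lipschitz bound.

Consider one iteration $\w'=\w-\alpha\g$. By (\ref{pl}), $\|\w\|\le G/\mu$. Thus $\g_0$ and $\g_1$ both differ from $\nabla F(\w)$ by at most
\[
6\Delta_2G/\mu+4\Delta_1\le\frac{\max\{G,100\sqrt n\,\Delta_1\}}{10\sqrt n}.
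\]

First, suppose $G\ge100\sqrt n\,\Delta_1$. Then $0.9G\le\|\g_0\|\le1.1G$. Both $\g_0$ and $\g_1$ make an angle of at most $\arcsin0.1$ with $\nabla F(\w)$, so $c_1\ge0.98$. By (\ref{rule}) and the Cauchy--Schwarz inequality,
\[
\frac{\langle\g,\g_0\rangle}{\|\g_0\|^2}
=\frac{\sum_{i\in\mathcal{S}}c_i^2}{\sum_{i\in\mathcal{S}}c_i}
\ge\Big(\frac1n\sum_{i\in\mathcal{S}}c_i^2\Big)^{1/2}\ge\frac{0.98}{\sqrt n}.
\]
Since $\|\g\|\le1.1G$, we obtain
\begin{gather*}
\langle\nabla F(\w),\g\rangle\ge(0.98\cdot0.81-0.11)\frac{G^2}{\sqrt n}\ge0.68\frac{G^2}{\sqrt n},\\
L\alpha\|\g\|^2\le0.31\,G^2/\sqrt n.
\end{gather*}
By (\ref{descent}) and (\ref{pl}),
\[
\Phi(\w')\le\Phi(\w)-\frac{\alpha G^2}{4\sqrt n}\le\Big(1-\frac{\alpha\mu}{2\sqrt n}\Big)\Phi(\w).
\]

Second, suppose $G<100\sqrt n\,\Delta_1$. Then $\|\g\|\le110\sqrt n\,\Delta_1$, so $\|\nabla F(\w')\|\le G+L\alpha\|\g\|\le130\sqrt n\,\Delta_1$. By (\ref{pl}), $\Phi(\w')\le C$, where $C=(130\sqrt n\,\Delta_1)^2/(2\mu)$.

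By induction, the two cases give
\[
\Phi(\w^t)\le\max\Big\{\Big(1-\frac{\alpha\mu}{2\sqrt n}\Big)^t\Phi(\w^0),\ C\Big\}.
\]
The theorem follows because $\Phi(\w^0)\le Le_0^2$ by (\ref{descent}) and $e_t^2\le2\Phi(\w^t)/\mu$ by (\ref{pl}). \hfill$\square$

\end{document}
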